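\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uU}{\underline{U}}
\newcommand{\uV}{\underline{V}}
\newcommand{\ur}{\underline{r}}
\newcommand{\rmax}{\rho_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Jointly Gaussian Embeddings at a Linear Rate,\\ up to the Maximal Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian lower bound for the Information Bottleneck transforms two variables separately until each is normal, and then treats them as if they were jointly normal. We show that they can be made jointly normal in fact, if the transformations act on blocks of independent samples and may use private randomness. For every joint distribution and every $r>0$ below its maximal correlation, $n$ samples yield a number of pairs proportional to $n$ whose entire joint law approaches, in total variation, that of independent normal pairs with correlation $r$. This is impossible above the maximal correlation, and for finite alphabets it is impossible at it. The first non-linear canonical correlation is therefore the exact threshold for joint Gaussianization at a positive rate. We also give the Gaussian lower bound an operational meaning. If the correlations of a separately normal embedding are bounded away from zero, a fixed fraction of the bound can be extracted as jointly Gaussian data. This fraction tends to one as the correlations tend to one, uniformly in the distribution and in the dimension. The optimal rate is not determined in general.
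\end{abstract}

\section{Introduction}

The Information Bottleneck (IB) of \citet{tishby} asks for the most compressed representation of a variable $X$ that retains a given amount of information about a target $Y$. Like many problems in statistics and information theory, it is hard in general and is solved by linear algebra when the variables are jointly Gaussian \citep{chechik}. It is natural to ask how much of an arbitrary joint distribution can be brought to this form.

\citet{pt} approach this question by looking for transformations $\uU=\phi(X)$ and $\uV=\psi(Y)$ such that each of $\uU$ and $\uV$ is standard normal. If $\rho_1,\dots,\rho_k$ are the canonical correlations of the two vectors, then
\begin{equation}\label{eq:bound}
I(X;Y)\ \ge\ \sum_{j=1}^k I_g(\rho_j),\qquad I_g(\rho)=-\tfrac12\log(1-\rho^2),
\end{equation}
and a similar bound holds for the whole IB curve. They observe that the correlations are limited by non-linear Canonical Correlation Analysis (CCA), as computed by the Alternating Conditional Expectations (ACE) algorithm of \citet{bf}. Their aim is to isolate the jointly Gaussian part of the data. However, their optimization constrains only the two marginals, and the embeddings in their univariate example remain far from jointly normal. This leaves a basic question open. Does a general joint distribution have a jointly Gaussian part at all?

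We pose the question as one of coding. One party holds $X_1,\dots,X_n$, the other holds $Y_1,\dots,Y_n$, and they neither communicate nor share randomness. We ask them to output a Gaussian data-set of size proportional to $n$ that no test can distinguish from a true one. The central limit theorem supplies any fixed number of nearly normal pairs, but repeating it does not give a positive rate. Indeed, for finite alphabets the output of a finite block has a conditional expectation operator of finite rank, whereas that of a correlated normal pair has infinite rank. The two laws differ, so their powers become singular. There is also a discouraging precedent: \citet{gk} showed that a typical source has no common part that can be extracted at a positive rate.

Our main result is that the Gaussian part behaves differently. \emph{Every} dependent pair yields jointly normal data at a positive rate, and it does so at every correlation below the ACE limit (Theorem~\ref{thm:main}). Our second result shows that the bound \eqref{eq:bound} counts information that can actually be extracted in this form. The loss is a factor that depends only on the size of the correlations, and it vanishes as they approach one (Theorem~\ref{thm:multi}).

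The proof of the main result has three steps. Random polynomials of the data produce normal pairs at a linear rate, but only with a weak correlation. Linear statistics keep the full correlation, but are not exactly normal. We then show that the weak pairs can be spent to cancel the error of the linear statistics exactly, at an arbitrarily small cost in correlation.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} states the results. Section~\ref{sec:uni} treats a single correlation level, and Section~\ref{sec:multi} treats a whole canonical spectrum.

\section{Related work}\label{sec:related}

Embeddings with normal marginals are now used to estimate mutual information \citep{butakov} and to learn representations \citep{klindt}. Joint normality is usually obtained from an assumption on the source, such as the Gaussian copula of \citet{rey} or the Gaussian latent variables of \citet{klindt}. We make no such assumption.

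The closest earlier result is due to \citet{wits}. He showed that the maximal correlation does not grow with the number of samples, and he used normalized sums to approach a normal pair with this correlation. That argument underlies the theory of non-interactive simulation \citep{ka,gks,dmn}, which asks whether one copy of a target law can be approximated from unlimited samples. We ask for a linear number of copies, with an error that vanishes for all of them together.

When the parties share perfect randomness, the rate needed to simulate a target is the common information of \citet{wyner}. For a normal pair with correlation $r$ it equals $\frac12\log\frac{1+r}{1-r}$; see \citet{yt} for a survey. This gives a positive rate for sources with a G\'acs--K\"orner common part. A positive rate is also immediate when a finite block already contains an exactly normal correlated pair. We know of no earlier result outside these two cases, even for a pair of noisy bits.

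Several of our tools are borrowed. The use of a random code to approximate an output law goes back to \citet{wyner} and \citet{hv}. Random polynomial codes appear in \citet{sourlas} and \citet{fyodorov}, and our second moment computation is of the kind used for tensor models by \citet{mrz}. Completing an approximate density by a residual one is a standard device in exact sampling. The final step uses the exponential martingale from L\'evy's characterization of Brownian motion, and a matrix satisfying the uncertainty principle of \citet{lv}.

\section{Problem formulation}\label{sec:problem}

Let $(X,Y)$ take values in standard Borel spaces, and let $(X^n,Y^n)$ denote $n$ independent samples. Logarithms are natural, $\|\cdot\|$ is the operator norm and $d_{TV}$ is the total variation distance. The \emph{maximal correlation} $\rmax$ is the supremum of $E(\phi(X)\psi(Y))$ over functions with zero mean and variance at most one. It is the value of the ACE problem, and it is positive exactly when $X$ and $Y$ are dependent. We write $N_r$ for the law of two jointly normal standard variables with correlation $r$, and $N_{\ur}=\bigotimes_l N_{r_l}$ for a vector $\ur$.

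\subsection{Problem statement}

A \emph{separate transformation} is a pair $\uU=\phi(X^n,\theta_1)$, $\uV=\psi(Y^n,\theta_2)$, where the private seeds $\theta_1,\theta_2$ are independent of each other and of the data. Such randomization is already needed to Gaussianize a single discrete variable. A sequence of laws $N_{\ur(n)}$ is \emph{attainable} if there are separate transformations of $n$ samples with
$$d_{TV}\big(P_{\uU,\uV},N_{\ur(n)}\big)\to0 .$$
We may always assume that $\uU$ and $\uV$ are each exactly standard normal. To arrange this, each party passes its output through a maximal coupling with the standard normal law, which at most triples the error.

For $0<r<1$, the \emph{Gaussianization rate} $R(r)$ is the supremum of all $R\ge 0$ such that $N_r^{\otimes\lfloor Rn\rfloor}$ is attainable. The \emph{jointly Gaussian part} of the mutual information is
$$J(X;Y)=\sup\Big\{\sum_j R_jI_g(r_j)\ :\ \bigotimes_j N_{r_j}^{\otimes\lfloor R_jn\rfloor}\text{ is attainable}\Big\},$$
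where the supremum is over finite lists $(r_j,R_j)$. We have $J(X;Y)\le I(X;Y)$. Indeed, with exact marginals, $nI(X;Y)\ge\sum_l I(U_l;V_l)\ge\sum_lI_g(E U_lV_l)$, and the bounded fourth moments give $EU_lV_l-r_l\to0$ uniformly in $l$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be dependent and let $0<r<1$.
\begin{enumerate}
\item[(a)] If $r<\rmax$ then $R(r)>0$. If $r>\rmax$ then $R(r)=0$.
\item[(b)] There is $s>0$, depending on the source, such that $R(r)\ge s/r$ for all $r\le s$.
\item[(c)] If $X$ and $Y$ are discrete with finite entropies, then $R(r)=0$ also for $r=\rmax$, and
$$R(r)\le\frac{H(X)+H(Y)}{-\log(1-r/\rmax)}\qquad\text{for }r<\rmax .$$
\end{enumerate}
\end{theorem}

For dependent variables on finite alphabets, the rate is thus positive if and only if $r<\rmax$, and it has exact order $1/r$ as $r\to0$.

By a \emph{separately normal embedding} we mean a separate transformation $(\uU,\uV)$ of one sample, with $\uU\sim N(0,I_k)$, $\uV\sim N(0,I_k)$ and $\rho_j=E(U_jV_j)\in(0,1)$ for every $j$. Nothing else is assumed about its joint law.

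\begin{theorem}\label{thm:multi}
There is a universal constant $c>0$, and for each $\eta>0$ there is $\epsilon_0(\eta)>0$, such that for every source and every separately normal embedding, in any dimension $k$,
$$\text{(a)}\quad J(X;Y)\ge c\sum_{j=1}^k\rho_j^6\,I_g(\rho_j),\qquad\qquad
\text{(b)}\quad J(X;Y)\ge(1-\eta)\!\!\sum_{j:\,\rho_j\ge1-\epsilon_0(\eta)}\!\!I_g(\rho_j).$$
\end{theorem}

\section{The univariate case}\label{sec:uni}

In this section we prove Theorem~\ref{thm:main}. We start with the upper bounds and then build the transformations.

\subsection{Upper bound by ACE}

\begin{proposition}\label{prop:upper}
Suppose that $N_r^{\otimes\lfloor Rn\rfloor}$ is attainable, with $R>0$ and $r>0$. Then $r\le\rmax$. If $X$ and $Y$ are discrete with finite entropies, then
\begin{equation}\label{eq:upper}
r\le\rmax\big(1-e^{-(H(X)+H(Y))/R}\big).
\end{equation}
If the conditional expectation operator of $(X,Y)$ is compact, with non-linear canonical correlations $\sigma_1\ge\sigma_2\ge\cdots$, and if $r>\sigma_1^2$, then $R\le\#\{j:\sigma_j\ge r\}$.
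\end{proposition}

\begin{proof}
Let $m=\lfloor Rn\rfloor$, take exact marginals, and put $C=E(\uU\,\uV^T)$. Couple $(\uU,\uV)$ with a sample from $N_r^{\otimes m}$ so that they differ with probability $\delta_n\to0$. Since $E|\uU|^4=E|\uV|^4=m(m+2)$, the Cauchy--Schwarz inequality shows that the nuclear norm of $C-rI$ is at most $2\sqrt{\delta_n}(m+2)=o(m)$.

Let $a=E(\uU|X^n)$ and $b=E(\uV|Y^n)$. The maximal correlation of $(X^n,Y^n)$ equals $\rmax$ \citep{wits}, so
$$rm-o(m)\le\tr C=E\langle a,b\rangle\le\rmax\sqrt{E|a|^2\,E|b|^2}\le\rmax m .$$
In the discrete case, the Gaussian rate distortion bound gives
$$nH(X)\ge I(X^n;\uU)\ge\frac m2\log\frac{m}{m-E|a|^2},$$
that is, $E|a|^2\le m(1-e^{-2nH(X)/m})$. The same holds for $b$ with $H(Y)$. The inequality $(1-u^2)(1-v^2)\le(1-uv)^2$ now yields \eqref{eq:upper}.

For the last claim, choose $r'\in(\sigma_1^2,r)$ so that no $\sigma_j$ lies in $[r',r)$. The canonical correlations of $(X^n,Y^n)$ are products of those of the individual samples, so exactly $n\cdot\#\{j:\sigma_j\ge r\}$ of them exceed $r'$. The matrix $C$ is a compression of the conditional expectation operator, so at most that many of its singular values exceed $r'$. By the nuclear norm estimate, $m-o(m)$ of them do.
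\end{proof}

This proves part (c) of Theorem~\ref{thm:main} and the second statement of part (a).

\subsection{Random polynomial embeddings}\label{sec:poly}

Fix a separately normal embedding with $k$ components. Theorem~\ref{thm:main} needs only $k=1$, but the general case is no harder and is used in Section~\ref{sec:multi}.

Let $x_j\in\R^n$ be the vector of the $n$ samples of $U_j$, scaled to unit length. Define $y_j$ from $V_j$ in the same way, and write $\omega=(x_j,y_j)_{j\le k}$. The vectors $x_1,\dots,x_k$ are independent and uniform on the sphere, and so are $y_1,\dots,y_k$. Since $\langle x_j,y_j\rangle-\rho_j$ is of order $n^{-1/2}$ in probability, the set
$$\mathcal T=\{\omega:\ |\langle x_j,y_j\rangle-\rho_j|\le n^{-1/3}\text{ for all }j\}$$
has probability tending to one.

For each $j$ fix integers $3\le p_j<P_j$. Define $w_j\in(0,1)$ and two polynomials by
$$(1-w_j)\,p_j\,\rho_j^{p_j}=w_j\,P_j\,\rho_j^{P_j},\qquad \xi_j^{\pm}(q)=(1-w_j)q^{p_j}\pm w_jq^{P_j}.$$
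This choice gives
\begin{equation}\label{eq:flat}
(\xi_j^-)'(\rho_j)=0,\qquad \beta_j:=\xi_j^-(\rho_j)=(1-w_j)\,\rho_j^{p_j}\,(1-p_j/P_j)>0 .
\end{equation}
The vanishing derivative will keep the fluctuations of $\langle x_j,y_j\rangle$, which neither party knows, from showing in the output.

There are finitely many outputs, split into $k$ groups. An output $l$ in group $j$ has a gain $\gamma_l\in[0,1)$ and its own tensors $G_l,G_l'$ of orders $p_j,P_j$, with independent standard normal entries. Put
$$F_l^{\pm}(x)=\sqrt{1-w_j}\,\langle G_l,x^{\otimes p_j}\rangle\pm\sqrt{w_j}\,\langle G'_l,x^{\otimes P_j}\rangle .$$
The covariance of two values of $F_l^\pm$ is $\xi_j^+$ of the inner product when the signs agree, and $\xi_j^-$ of it when they differ. With private standard normal noises $Z_l,Z_l'$, the parties output
\begin{equation}\label{eq:poly}
\sqrt{\gamma_l}\,F_l^+(x_j)+\sqrt{1-\gamma_l}\,Z_l\qquad\text{and}\qquad\sqrt{\gamma_l}\,F_l^-(y_j)+\sqrt{1-\gamma_l}\,Z_l' .
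\end{equation}
The target is $N_{\ur}$ with $r_l=\gamma_l\beta_j$. The tensors are random only in the analysis. We fix them in the end, so no randomness is shared. The number of outputs and their gains may depend on $n$, subject to $\sup_{l,n}\gamma_l<1$ and $\sum_l\gamma_l=O(n)$.

For two configurations $\omega,\omega'$, let $q_j$ be the largest absolute value of the four overlaps $\langle x_j,x_j'\rangle$, $\langle x_j,y_j'\rangle$, $\langle y_j,x_j'\rangle$, $\langle y_j,y_j'\rangle$. For $l$ in group $j$ and $\zeta_l\in\R^2$, set
\begin{equation}\label{eq:B}
\kappa_l=\frac{2\gamma_l\,q_j^{p_j}}{1-r_l},\qquad
B_l=\min\Big\{e^{\kappa_l(1+|\zeta_l|^2)},\ \frac{2\sqrt{1-r_l}}{1-\gamma_l}\,e^{|\zeta_l|^2}\Big\},
\end{equation}
where the first entry of the minimum is omitted if $\kappa_l>1/2$.

\begin{lemma}\label{lem:cover}
Suppose that there are sets $\mathcal Z_n$ of vectors $\zeta=(\zeta_l)_l$, with standard normal probability tending to one, and functions $\Psi_n(\omega,\omega')\ge1$, such that for large $n$
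$$\prod_lB_l\le\Psi_n(\omega,\omega')\qquad\text{for all }\zeta\in\mathcal Z_n\text{ and }\omega,\omega'\in\mathcal T .$$
If $E\Psi_n\to1$ for two independent copies $\omega,\omega'$ of the data, then $N_{\ur}$ is attainable.
\end{lemma}

\begin{proof}
On $\mathcal T$, \eqref{eq:flat} gives $e_j:=\xi_j^-(\langle x_j,y_j\rangle)-\beta_j=O(n^{-2/3})$. Consider an ideal version of \eqref{eq:poly}, in which $\omega$ is conditioned on $\mathcal T$ and the noise added to pair $l$ has covariance
$$D_l(\omega)=\begin{pmatrix}1-\gamma_l&-\gamma_le_j\\-\gamma_le_j&1-\gamma_l\end{pmatrix}.$$
The relative entropy of the ideal noise with respect to the real noise is $\sum_lI_g(\gamma_le_j/(1-\gamma_l))=O(n^{-1/3})$. By Pinsker's inequality, the two output laws are $o(1)$ apart in total variation, uniformly in the tensors.

For fixed tensors, let $h(z)$ be the density of the ideal output with respect to $N_{\ur}$. For fixed $\omega\in\mathcal T$ and random tensors, the ideal output has law exactly $N_{\ur}$. Hence $Eh(z)=1$ for every $z$.

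To compute $Eh(z)^2$, take two ideal outputs with the same tensors, independent noises, and independent data $\omega,\omega'$ conditioned on $\mathcal T$. Then $Eh(z)^2=E\prod_l\mathcal L_l$, where $\mathcal L_l$ is the joint density of the two $l$-th pairs at $(z_l,z_l)$, given $\omega,\omega'$, divided by the product of their marginal densities.

Let $\Sigma_l$ be the covariance of $N_{r_l}$ and put $\zeta_l=\Sigma_l^{-1/2}z_l$. After this whitening the two pairs are standard normal, with a cross-covariance matrix $K_l$. Before whitening, its entries are at most $\gamma_lq_j^{p_j}$ in absolute value, so $\|K_l\|\le\kappa_l$. For two standard normal scalars with correlation $\kappa\in[0,1)$, the density ratio at $(u,v)$ is
$$\frac1{\sqrt{1-\kappa^2}}\exp\Big(\frac{2\kappa uv-\kappa^2(u^2+v^2)}{2(1-\kappa^2)}\Big)\le\frac{e^{\kappa(u^2+v^2)/2}}{\sqrt{1-\kappa^2}} .$$
The singular value decomposition of $K_l$ therefore gives
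$$\mathcal L_l\le\det(I-K_lK_l^T)^{-1/2}\,e^{\|K_l\|\,|\zeta_l|^2}.$$
If $\kappa_l\le1/2$, the determinant factor is at most $(1-\kappa_l^2)^{-1}\le e^{\kappa_l}$. In all cases $\|K_l\|\le1$, and the conditional covariance of the second pair given the first dominates $D_l(\omega')$. So for large $n$,
$$\det(I-K_lK_l^T)\ge\frac{\det D_l(\omega')}{\det\Sigma_l}\ge\frac{(1-\gamma_l)^2}{4(1-r_l)} .$$
This proves $\mathcal L_l\le B_l$. For $\zeta\in\mathcal Z_n$ we obtain $\operatorname{var}h(z)\le(E\Psi_n-1)/P(\mathcal T)^2\to0$. Consequently, the expected total variation distance $E\int(1-h)_+\,dN_{\ur}$ tends to zero, and some choice of the tensors does at least as well.
\end{proof}

We need two facts about overlaps. If $q$ is the inner product of two independent uniform unit vectors in $\R^n$, the standard estimate for spherical caps is
\begin{equation}\label{eq:cap}
P(|q|\ge t)\le(1-t^2)^{(n-1)/2},\qquad 0\le t\le 1 .
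\end{equation}
It follows that $n|q|^3\to0$ in probability and that $e^{nq^2/4}$ is uniformly integrable. Hence $Ee^{n|q|^3/4}\to1$. For each of the four types of overlap, the $k$ overlaps of that type are independent copies of $q$. H\"older's inequality over the four types gives
\begin{equation}\label{eq:cubic}
1\le E\exp\Big(\frac n{16}\sum_{j}q_j^3\Big)\le\big(Ee^{n|q|^3/4}\big)^k\longrightarrow1 .
\end{equation}

\begin{lemma}[weak correlations]\label{lem:weak}
Let $c_0=1/2000$. For each $n$, let $\ur$ be a finite vector, of any length, whose entries are split into $k$ groups. Suppose that the entries of group $j$ lie in $[0,c_0\rho_j^4]$ and sum to at most $c_0\rho_j^4n$. Then $N_{\ur}$ is attainable.
\end{lemma}

\begin{proof}
Take $p_j=3$ and $P_j=4$, so that $\beta_j=\rho_j^4/(3+4\rho_j)\ge\rho_j^4/7$. The gains $\gamma_l=r_l/\beta_j$ are at most $7c_0$, and in each group they sum to at most $7c_0n$. Also $\kappa_l\le4\gamma_lq_j^3\le1/2$. Let $\mathcal Z_n$ be the set on which $\sum\gamma_l(1+|\zeta_l|^2)\le28c_0n$ in every group. Each such sum has mean at most $21c_0n$ and variance $O(n)$, so the probability of $\mathcal Z_n$ tends to one. We may take $\Psi_n=\exp(112c_0n\sum_jq_j^3)$. Since $112c_0<1/16$, \eqref{eq:cubic} and Lemma~\ref{lem:cover} apply.
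\end{proof}

Every dependent source has a separately normal embedding with $k=1$. To see this, choose an event of $X$ and an event of $Y$ that are positively correlated. Each party draws a standard normal variable, conditioned to lie in the upper tail of matching probability if its event occurs, and outside that tail otherwise. The resulting correlation $\rho_1$ lies in $(0,1)$. For the rest of this section we fix
$$s=c_0\rho_1^4 .$$
Lemma~\ref{lem:weak}, with $\lfloor sn/r\rfloor$ entries equal to $r$, proves Theorem~\ref{thm:main}(b).

\subsection{Exact correction of the central limit theorem}

Let $0<r<\rmax$. Choose functions of $X$ and of $Y$ with zero mean, unit variance and correlation $\rho\in(r,1)$. If necessary, private noise is mixed into one of them to make $\rho<1$.

Normalized sums of these functions need not be exactly normal. We aim for a weaker exact property. Let $(a,b)$ be a random point of $\R^2$ and let $\Sigma$ be a bounded random symmetric $2\times2$ matrix. We call $(a,b,\Sigma)$ \emph{balanced} if
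\begin{equation}\label{eq:bal}
E\exp\Big(\mathrm i(\theta_1a+\theta_2b)+\tfrac12\theta^T\Sigma\,\theta\Big)=1\qquad\text{for every }\theta\in\R^2 .
\end{equation}
For constant $\Sigma$, this says that $(a,b)\sim N(0,\Sigma)$. The next lemma shows that it is enough to let $\Sigma$ change on a rare event.

\begin{lemma}\label{lem:balanced}
For every $\epsilon\in(0,1)$ there are an integer $d$ and numbers $s_1,s_2,\dots\ge0$ with $\sum_us_u\le s$, for which the following holds. Suppose the parties are given $d$ samples of $(X,Y)$ and, independently, a sample of $\bigotimes_uN_{s_u}$. Then they can separately produce $(a,A)$ and $(b,B)$ in $\R\times\{0,1\}$, with $P(A=0)=P(B=0)=\epsilon$, such that $(a,b,\Sigma_{AB})$ is balanced, where
$$\Sigma_{AB}=\begin{pmatrix}v_A&\rho AB\\ \rho AB&v_B\end{pmatrix},\qquad v_1=1+\epsilon,\quad v_0=4 .$$
\end{lemma}

\begin{proof}
Let $\Gamma$ be the covariance of $N_\rho$, and put $\Lambda=4I-\Sigma_{11}=(4-\epsilon)I-\Gamma$, which is positive definite. Let $\nu$ and $\nu_\Lambda$ be the densities of $N(0,4)$ and $N(0,\Lambda)$. All four matrices $4I-\Sigma_{AB}$ are positive semidefinite. By taking characteristic functions, \eqref{eq:bal} is equivalent to
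\begin{equation}\label{eq:goal}
(a,b)+(4I-\Sigma_{AB})^{1/2}Z\ \text{ has density }\nu\otimes\nu ,
\end{equation}
where $Z$ is an independent standard normal vector.

\medskip\noindent\emph{Step 1: clipped sums.} Clipping both coordinates of $w=(x,y)$ to $[-M,M]$ does not increase $w^T\Gamma^{-1}w$, which is proportional to $x^2+y^2-2\rho xy$. Indeed, this form decreases when the coordinate of larger absolute value shrinks. Once the absolute values are equal, it decreases when both shrink together.

Fix $\kappa\in(1-\epsilon/4,1)$. For $W\sim N_\rho$ we have $E\exp(\frac\kappa2W^T\Gamma^{-1}W)=1/(1-\kappa)$. For each integer $M$, let $W_M=(S_M,T_M)$ be the two normalized sums over $d_M$ samples, each clipped to $[-M,M]$. By the central limit theorem, we can choose $d_M$ so large that
$$W_M\to N_\rho\ \text{ in law as }M\to\infty,\qquad \sup_ME\exp\big(\tfrac\kappa2W_M^T\Gamma^{-1}W_M\big)<\infty .$$

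Let $f(z)=E\nu_\Lambda(z-W_M)$, and let $f_1,f_2$ be its marginals. Every partial derivative of $\nu_\Lambda$ at $z$ is bounded by a constant times $\exp(-\frac\kappa2z^T\Lambda^{-1}z)$. Moreover,
$$(z-w)^T\Lambda^{-1}(z-w)+w^T\Gamma^{-1}w\ \ge\ z^T(\Lambda+\Gamma)^{-1}z=\frac{|z|^2}{4-\epsilon}.$$
Hence every partial derivative of $f$ is bounded, uniformly in $M$, by a constant times $\exp(-\kappa|z|^2/(8-2\epsilon))$. By weak convergence and equicontinuity, these derivatives converge locally uniformly to those of the $N(0,(4-\epsilon)I)$ density. Since $\kappa/(4-\epsilon)>1/4$, the ratios $f/(\nu\otimes\nu)$, $f_1/\nu$ and $f_2/\nu$ converge in the Schwartz topology. The limit of $f$ is a product, so
\begin{equation}\label{eq:H}
H:=-\frac{(1-\epsilon)^2}{\epsilon^2}\cdot\frac{f-f_1\otimes f_2}{\nu\otimes\nu}\longrightarrow0\quad\text{in the Schwartz topology.}
\end{equation}
The limit of $(1-\epsilon)f_i/\nu$ is at most $(1-\epsilon)(1-\epsilon/4)^{-1/2}\le1-3\epsilon/4$. For large $M$, the residuals
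$$g_i=\frac{\nu-(1-\epsilon)f_i}{\epsilon},\qquad i=1,2,$$
are therefore probability densities with $g_i\ge\nu/2$.

\medskip\noindent\emph{Step 2: expanding the error.} We claim that
\begin{equation}\label{eq:expand}
H(x,y)=\sum_{u\ge1}t_u^3\,\alpha_u(x)\,\alpha'_u(y),
\end{equation}
where $|\alpha_u|,|\alpha_u'|\le1$, $\int\alpha_u\nu=\int\alpha_u'\nu=0$, $t_u\ge0$, and $\sum_ut_u\to0$ as $M\to\infty$.

Take a smooth $\chi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(x-j)=1$. For $j=(j_1,j_2)\in\mathbb Z^2$, expand $\chi(x-j_1)\chi(y-j_2)H(x,y)$ in a real Fourier series on the square of side $2\pi$ centered at $j$. Each term, extended by zero outside the square, is a coefficient times a function of $x$ and a function of $y$, both bounded by one. By \eqref{eq:H} and integration by parts, the coefficients at frequency $j'\in\mathbb Z^2$ are at most $\delta_M(1+|j|)^{-7}(1+|j'|)^{-7}$, with $\delta_M\to0$. Since $7/3>2$, the sum of the cube roots of their absolute values tends to zero.

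The function $H$ has zero $\nu$-mean in each variable. We may therefore subtract from every factor its $\nu$-mean without changing the sum. Halving the factors and absorbing the signs gives \eqref{eq:expand}. Fix a large $M$ for which $\sum_ut_u\le s/(2\pi)$, and set $d=d_M$ and $s_u=\sin(2\pi t_u)$. Then $\sum_us_u\le s$.

\medskip\noindent\emph{Step 3: the outputs.} The signs $e_u,e_u'$ of a sample from $N_{s_u}$ are symmetric, with $Ee_ue_u'=\frac2\pi\arcsin s_u=4t_u$. The first party privately picks the index $u$ with probability $t_u$, and draws $\tilde S$ from the density $g_1+e_u\alpha_u\nu/2$. With the remaining probability it picks no index and draws $\tilde S$ from $g_1$. The second party draws $\tilde T$ in the same way, with its own independent index and with $g_2,e_u',\alpha_u'$. Only equal indices contribute to the dependence, so $(\tilde S,\tilde T)$ has density
$$g_1\otimes g_2+\sum_ut_u^2\cdot4t_u\cdot\tfrac14(\alpha_u\nu)\otimes(\alpha'_u\nu)=g_1\otimes g_2+H\cdot(\nu\otimes\nu).$$
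This pair has marginals $g_1,g_2$ and is independent of $(S_M,T_M)$.

Let $A$ and $B$ be private coins, each equal to $0$ with probability $\epsilon$. Put $a=S_M$ if $A=1$ and $a=\tilde S$ otherwise. Put $b=T_M$ if $B=1$ and $b=\tilde T$ otherwise. Summing over the four values of $(A,B)$, the vector in \eqref{eq:goal} has density
$$(1-\epsilon)^2f+\epsilon(1-\epsilon)(f_1\otimes g_2+g_1\otimes f_2)+\epsilon^2g_1\otimes g_2-(1-\epsilon)^2(f-f_1\otimes f_2).$$
This equals $\big((1-\epsilon)f_1+\epsilon g_1\big)\otimes\big((1-\epsilon)f_2+\epsilon g_2\big)=\nu\otimes\nu$, as required.
\end{proof}

\subsection{Reaching the ACE limit}

A linear combination of independent balanced pairs becomes exactly normal once we add normal noise that completes its random covariance to a fixed matrix. The missing cross-covariance depends on the products $AB$, which neither party knows. The identity $1-AB=(1-A)+A(1-B)$ lets them supply it from weakly correlated pairs. A projection that spreads every coordinate makes the cost small.

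\begin{lemma}\label{lem:matrix}
There is a universal $C$ with the following property. Let $0<\epsilon<1/9$, $\tau=C\epsilon\log(1/\epsilon)$, $m=\lfloor\epsilon n\rfloor$ and $N=\lceil2\epsilon n\rceil$. For large $n$ there is an $m\times n$ matrix $L$ with $LL^T=I$, such that $LPL^T\preceq\tau I$ for every coordinate projection $P$ of rank at most $N$.
\end{lemma}

\begin{proof}
For a standard Gaussian $a\times b$ matrix with $a\le b$, the largest singular value exceeds $\sqrt b+\sqrt a+t$ with probability at most $e^{-t^2/2}$. The smallest is below $\sqrt b-\sqrt a-t$ with at most the same probability \citep{ds}. Let $G$ be such a matrix of size $m\times n$. With probability tending to one, its smallest singular value is at least $\sqrt n/2$. Take $t^2=4N\log(en/N)$ and a union bound over the at most $(en/N)^N$ sets of $N$ columns. With probability tending to one, $\|GP\|\le\sqrt m+\sqrt N+t$ for all $P$. The matrix $L=(GG^T)^{-1/2}G$ then has the required properties.
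\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
It remains to treat $r<\rmax$. The numbers $s$ and $\rho>r$ are already fixed. With $\tau$ as in Lemma~\ref{lem:matrix}, set
$$\lambda^2=\frac{\rho}{s\sqrt\tau},\qquad\mu^2=\frac{\rho\sqrt\tau}{s},\qquad\sigma^2=1+\epsilon+3\tau+\frac{2\rho\sqrt\tau}{s},$$
so that $\lambda\mu s=\rho$. Choose $\epsilon$ so small that $\rho/\sigma^2\ge r$, and apply Lemma~\ref{lem:balanced} with this $\epsilon$.

Assume for now that exact weakly correlated pairs are available. Run Lemma~\ref{lem:balanced} independently $n$ times, and collect the outputs in vectors $a,b\in\R^n$ and matrices $D_A=\diag(A_i)$, $D_B=\diag(B_i)$. Put $P_A=I-D_A$ and $P_B=I-D_B$. Take two further independent samples $(Z_1,Z_1')$ and $(Z_2,Z_2')$ from $N_s^{\otimes n}$. The parties output
\begin{align*}
\uU&=L\,(a+\lambda P_AZ_1+\mu D_AZ_2)+(\sigma^2I-M_A)^{1/2}Z_3,\\
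\uV&=L\,(b+\mu Z_1'+\lambda P_BZ_2')+(\sigma^2I-M_B)^{1/2}Z_4,
\end{align*}
where $Z_3,Z_4$ are private standard normal vectors and
$$M_A=L\big(\diag(v_{A_i})+\lambda^2P_A+\mu^2D_A\big)L^T,\qquad M_B=L\big(\diag(v_{B_i})+\mu^2I+\lambda^2P_B\big)L^T .$$
Each party uses only its own variables. If $P_A$ has rank at most $N$, then
$$M_A\preceq\big(1+\epsilon+\mu^2+(3+\lambda^2)\tau\big)I=\sigma^2I,$$
so the square root exists. The same holds for $M_B$. A party with more than $N$ zero coins outputs the zero vector instead.

To analyze this scheme, we modify the $n$ runs in order. Once either party has seen $N$ zero coins, every later run is replaced by $A_i=B_i=1$ and a fresh $(a_i,b_i)\sim N(0,\Sigma_{11})$. The modification is used only in the analysis. It changes the output with probability at most $2P(\mathrm{Bin}(n,\epsilon)\ge N)\to0$. In the modified sequence both ranks are at most $N$, and every run is balanced conditionally on the earlier ones.

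Condition on all the modified runs. Then $(\uU,\uV)$ is normal with mean $(La,Lb)$. The covariances of $\uU$ and $\uV$ are $\sigma^2I-L\diag(v_{A_i})L^T$ and $\sigma^2I-L\diag(v_{B_i})L^T$. Their cross-covariance is
$$\lambda\mu s\,L(P_A+D_AP_B)L^T=\rho I-\rho\,LD_AD_BL^T .$$
For $u,v\in\R^m$, let $\theta_i=\big((L^Tu)_i,(L^Tv)_i\big)$. It follows that
$$Ee^{\mathrm i\langle u,\uU\rangle+\mathrm i\langle v,\uV\rangle}
=e^{-\frac12\left(\sigma^2|u|^2+\sigma^2|v|^2+2\rho\langle u,v\rangle\right)}\;E\prod_{i=1}^n\exp\Big(\mathrm i\langle\theta_i,(a_i,b_i)\rangle+\tfrac12\theta_i^T\Sigma_{A_iB_i}\theta_i\Big).$$
The factors of the product are bounded, and by \eqref{eq:bal} each has conditional mean one given the earlier runs. So the last expectation is one. In the modified scheme, $(\uU/\sigma,\uV/\sigma)$ therefore has law \emph{exactly} $N_{\rho/\sigma^2}^{\otimes m}$. Mixing private noise into one side lowers the correlation to $r$.

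Finally, we supply the weak pairs. Choose $u_n$ with $n\sum_{u>u_n}t_u\to0$. With probability tending to one, neither party picks an index above $u_n$ in any run, so those pairs can be omitted. What remains is a finite list of independent normal pairs, whose correlations are at most $s$ and sum to at most $3sn$. By Lemma~\ref{lem:weak}, it can be produced from $3n$ further samples with a vanishing total variation error. Further processing does not increase this error. We have used $(d+3)n$ samples to produce $\lfloor\epsilon n\rfloor$ pairs, so $R(r)\ge\epsilon/(d+3)>0$.
\end{proof}

\subsection{Illustrative examples}

\citet{pt} study a mixture in which $Y$ is a slightly noisy copy of $X$ with probability one half, and is independent of $X$ otherwise. They report an ACE value of $0.703$. Their best separately normal scalar embedding has correlation $0.66$, and is not close to jointly normal. By Theorem~\ref{thm:main}, block transformations of the same source reach correlation $0.70$ at a positive rate, with an output that is asymptotically indistinguishable from jointly normal data.

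The theorem also says something about a source that is already normal, with correlation $\rho\in(0,1)$. Here $\sigma_j=\rho^j$. Adding noise gives $R(r)\ge1$ for $r\le\rho$, so Proposition~\ref{prop:upper} gives $R(r)=1$ on the whole interval $\rho^2<r\le\rho$. A moderate reduction of the correlation buys no additional pairs. For small $r$, however, $R(r)\ge s/r$. Strong pairs can then be diluted into many more weak ones, which no linear transformation can do, as it cannot increase the rank of the cross-covariance.

\section{The multivariate case}\label{sec:multi}

We now turn to Theorem~\ref{thm:multi}. The components of a separately normal embedding may depend on each other in an arbitrary way across the two parties, so the univariate result cannot be applied to them one at a time. Lemma~\ref{lem:cover} avoids this difficulty, because the law of each type of overlap is determined by the marginals.

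\subsection{Strongly correlated components}

For strong correlations we use polynomials of high degree. Each component is turned into several outputs per sample, which together carry almost all of its share of the bound \eqref{eq:bound}.

\begin{proof}[Proof of Theorem~\ref{thm:multi}(b)]
Fix $0<\eta<1/4$. We prove the claim with $1-4\eta$ in place of $1-\eta$, which is equivalent. Discard all components with $\epsilon_j:=1-\rho_j>\epsilon_0$. The estimates below hold when $\epsilon_0$ is small enough in terms of $\eta$ alone. Let $R=(1-3\eta)/\eta$. Give each group $m=\lfloor Rn\rfloor$ outputs, with
$$\Delta_j=\epsilon_j^{\eta},\qquad p_j=\lceil\Delta_j/\epsilon_j\rceil,\qquad P_j=\lceil1/\epsilon_j\rceil,\qquad\gamma_l=1-\Delta_j .$$
We have $\rho_j^{P_j}\ge1/3$, and hence $w_j\le3p_j\epsilon_j$. By \eqref{eq:flat}, $\beta_j\ge1-5p_j\epsilon_j\ge1-6\Delta_j$. The output correlation $r_j=(1-\Delta_j)\beta_j$ of group $j$ thus satisfies
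$$\Delta_j\le1-r_j\le7\Delta_j .$$

Let $\mathcal Z_n$ be the set on which $\sum|\zeta_l|^2\le3m$ in every group. Its probability tends to one. Put $t_j=\epsilon_j^{1-3\eta/2}$. For $\zeta\in\mathcal Z_n$ and $\omega,\omega'\in\mathcal T$, we bound the product of the $B_l$ over group $j$ in two cases.

Suppose first that $q_j\le1-t_j$. Then $\kappa_l\le\delta q_j^3$, where
$$\delta=\max_j\,2\Delta_j^{-1}e^{-t_j(p_j-3)} .$$
Since $t_jp_j\ge\epsilon_j^{-\eta/2}$, we can make $\delta$ as small as we wish by the choice of $\epsilon_0$. The first bound in \eqref{eq:B} shows that the product is at most $\exp(4R\delta nq_j^3)$.

Suppose next that $q_j>1-t_j$. The second bound in \eqref{eq:B} shows that the product is at most $(C_1/\Delta_j)^{m/2}$, with $C_1=28e^6$. On $\mathcal T$, for large $n$, both $|x_j-y_j|$ and $|x_j'-y_j'|$ are at most $2\sqrt{\epsilon_j}$. Hence $x_j$ lies within distance $\sqrt{2t_j}+4\sqrt{\epsilon_j}\le2\sqrt{t_j}$ of $x_j'$ or of $-x_j'$. In other words, the event
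$$\mathcal E_j=\{|\langle x_j,x_j'\rangle|\ge1-2t_j\}$$
occurs. These events are independent over $j$, and \eqref{eq:cap} gives $P(\mathcal E_j)\le(4t_j)^{(n-1)/2}$.

Let $\Xi_j=(C_1/\Delta_j)^{m/2}$ on $\mathcal E_j$ and $\Xi_j=1$ otherwise. We may take
$$\Psi_n=\exp\Big(4R\delta n\sum_jq_j^3\Big)\prod_j\Xi_j .$$
Apply H\"older's inequality with exponents $(1+\eta)/\eta$ and $1+\eta$. Once $4R\delta(1+\eta)/\eta\le1/16$, the norm of the exponential factor tends to one by \eqref{eq:cubic}. For the other factor we use independence and
$$E\,\Xi_j^{1+\eta}\le1+(4t_j)^{-1/2}\Big(4t_j\,(C_1/\Delta_j)^{(1+\eta)R}\Big)^{n/2}
=1+(4t_j)^{-1/2}\Big(4C_1^{(1+\eta)R}\,\epsilon_j^{\eta/2+3\eta^2}\Big)^{n/2}.$$
For small $\epsilon_0$ the last base is less than one, so the right side tends to one. Thus $E\Psi_n\to1$, and Lemma~\ref{lem:cover} shows that $\bigotimes_jN_{r_j}^{\otimes m}$ is attainable.

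It remains to count the information. For small $\epsilon_0$,
$$R\,I_g(r_j)\ \ge\ \frac R2\log\frac1{14\Delta_j}=\frac{1-3\eta}2\log\frac1{\epsilon_j}-\frac R2\log14\ \ge\ \frac{1-4\eta}2\log\frac1{\epsilon_j}\ \ge\ (1-4\eta)\,I_g(\rho_j).$$
Summing over $j$ completes the proof.
\end{proof}

\subsection{An arbitrary spectrum}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(a)]
Let $\epsilon_0=\epsilon_0(1/2)$. By part (b), $J(X;Y)$ is at least half the sum of $I_g(\rho_j)$ over the components with $\rho_j\ge1-\epsilon_0$. To the remaining components, apply Lemma~\ref{lem:weak} with $n$ outputs of correlation $c_0\rho_j^4$ in group $j$. For these components $I_g(\rho_j)\le\rho_j^2/(2\epsilon_0)$, so
$$I_g(c_0\rho_j^4)\ge\tfrac12c_0^2\rho_j^8\ge c_0^2\epsilon_0\,\rho_j^6\,I_g(\rho_j).$$
Summing gives a second lower bound on $J(X;Y)$. The average of the two bounds proves the claim with $c=c_0^2\epsilon_0/2$.
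\end{proof}

\subsection{Illustrative examples}

Let $Y=X+\sigma W$, where $X$ has finite variance and $W$ is independent of $X$, with zero mean, unit variance and finite differential entropy. Suppose that the increasing map $\phi$ that makes $U=\phi(X)$ standard normal is $K$-Lipschitz on $\R$. This is the case for the Laplace distribution. Let $V$ be the increasing Gaussianization of $Y$. The variable $\phi(Y)$ is within $K\sigma$ of $U$ in $L^2$. By optimality of the monotone coupling, it is also within $K\sigma$ of $V$. Hence $1-E(UV)\le2K^2\sigma^2$, while $I(X;Y)=h(Y)-h(\sigma W)\le\log(1/\sigma)+O(1)$. Theorem~\ref{thm:multi}(b) gives
$$J(X;Y)/I(X;Y)\longrightarrow1\qquad\text{as }\sigma\to0 .$$
Almost all of the information can be made jointly Gaussian, although neither the signal nor the noise need be normal.

Next, let $X$ be a fair bit, and let $Y$ be $X$ flipped with probability $\delta$. Fix a small $\eta>0$. When $\delta=0$, the Gaussian case of Wyner's theorem \citep{yt} says that $N_r$ is attainable at every rate below $\log2/(\frac12\log\frac{1+r}{1-r})$. Take $r$ close to one and a long block of $d$ samples. We obtain a separately normal embedding of the block, with all $\rho_j>1-\epsilon_0(\eta)$ and $\sum_jI_g(\rho_j)>(1-\eta)d\log2$. Now keep the transformations fixed and let $\delta$ be small and positive. The marginals do not change and the correlations are continuous in $\delta$, so both inequalities persist. Applying Theorem~\ref{thm:multi}(b) to blocks gives $J(X;Y)\ge(1-\eta)^2\log2$. Hence $J(X;Y)\to\log2$ as $\delta\to0$. In contrast, the G\'acs--K\"orner common information of this source is zero for every $0<\delta<1$.

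\section{Discussion and conclusion}

Every dependent pair has a jointly Gaussian part of positive size. Non-linear CCA was known to limit the correlation of a Gaussian embedding. With block transformations and private randomness, this limit is approached at a positive rate by outputs whose whole joint law is asymptotically normal. Since the convergence is in total variation, any procedure designed for Gaussian data, including the linear encoder of the Gaussian IB, has asymptotically the same output law on the transformed samples as on true Gaussian ones. When the canonical correlations are strong, almost all of the bound \eqref{eq:bound} can be extracted in this way.

Several questions remain open. The rate in Theorem~\ref{thm:main}(a) depends on the source and on the gap $\rmax-r$, and our proof gives only a small value for it. We do not know $R(r)$ even for a binary symmetric source. We also do not know the correct dependence on weak correlations in Theorem~\ref{thm:multi}(a), where the factor $\rho_j^6$ comes from our use of cubic and quartic polynomials. Finally, the transformations depend on the law of the source and are obtained by a random coding argument. Learning them from finite data is a separate problem.

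\begin{thebibliography}{99}\small

\bibitem[Breiman and Friedman(1985)]{bf}
L.~Breiman and J.~H. Friedman. Estimating optimal transformations for multiple regression and correlation. \emph{J. Amer. Statist. Assoc.}, 80:580--598, 1985.

\bibitem[Butakov et~al.(2024)]{butakov}
I.~Butakov, A.~Tolmachev, S.~Malanchuk, A.~Neopryatnaya and A.~Frolov. Mutual information estimation via normalizing flows. arXiv:2403.02187, 2024.

\bibitem[Chechik et~al.(2005)]{chechik}
G.~Chechik, A.~Globerson, N.~Tishby and Y.~Weiss. Information bottleneck for Gaussian variables. \emph{J. Mach. Learn. Res.}, 6:165--188, 2005.

\bibitem[Davidson and Szarek(2001)]{ds}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 317--366, 2001.

\bibitem[De et~al.(2018)]{dmn}
A.~De, E.~Mossel and J.~Neeman. Non interactive simulation of correlated distributions is decidable. In \emph{SODA}, 2018.

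\bibitem[Fyodorov(2019)]{fyodorov}
Y.~V. Fyodorov. A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise. \emph{J. Stat. Phys.}, 175:789--818, 2019.

\bibitem[G\'acs and K\"orner(1973)]{gk}
P.~G\'acs and J.~K\"orner. Common information is far less than mutual information. \emph{Problems Control Inform. Theory}, 2:149--162, 1973.

\bibitem[Ghazi et~al.(2016)]{gks}
B.~Ghazi, P.~Kamath and M.~Sudan. Decidability of non-interactive simulation of joint distributions. In \emph{FOCS}, 2016. arXiv:1607.04322.

\bibitem[Han and Verd\'u(1993)]{hv}
T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39:752--772, 1993.

\bibitem[Kamath and Anantharam(2016)]{ka}
S.~Kamath and V.~Anantharam. On non-interactive simulation of joint distributions. \emph{IEEE Trans. Inform. Theory}, 62:3419--3435, 2016.

\bibitem[Klindt et~al.(2026)]{klindt}
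D.~Klindt, Y.~LeCun and R.~Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

\bibitem[Lyubarskii and Vershynin(2010)]{lv}
Y.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory}, 56:3491--3501, 2010.

\bibitem[Montanari et~al.(2015)]{mrz}
A.~Montanari, D.~Reichman and O.~Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. In \emph{NIPS}, 2015.

\bibitem[Painsky and Tishby(2017)]{pt}
A.~Painsky and N.~Tishby. Gaussian lower bound for the information bottleneck limit. arXiv:1711.02421, 2017.

\bibitem[Rey and Roth(2012)]{rey}
M.~Rey and V.~Roth. Meta-Gaussian information bottleneck. In \emph{NIPS}, 2012.

\bibitem[Sourlas(1989)]{sourlas}
N.~Sourlas. Spin-glass models as error-correcting codes. \emph{Nature}, 339:693--695, 1989.

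\bibitem[Tishby et~al.(1999)]{tishby}
N.~Tishby, F.~C. Pereira and W.~Bialek. The information bottleneck method. In \emph{Proc. 37th Allerton Conference}, 1999.

\bibitem[Witsenhausen(1975)]{wits}
H.~S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.}, 28:100--113, 1975.

\bibitem[Wyner(1975)]{wyner}
A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 21:163--179, 1975.

\bibitem[Yu and Tan(2022)]{yt}
L.~Yu and V.~Y.~F. Tan. Common information, noise stability, and their extensions. arXiv:2211.01788, 2022.

\end{thebibliography}
\end{document}
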